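# A Short Proof of the Mistake Bound for Learning Web-Service Task Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the mistake bound of Walsh, Littman and Borgida for learning a web-service task from a teacher's traces. We keep their algorithm and their assumptions: a task graph represents the task, each mistake is answered by a correct trace of that episode, and relations to elements not yet seen are not held against the agent. We treat the agent's graph as a record of the events that traces have exhibited, and show that every mistake adds to the record. One argument then covers semantic edges, service inputs, lists and missing elements. It recovers the original bound for simple tasks. For tasks with selection relations, it improves the original bound by a factor of the number of services.

Keywords: machine learning, web services, mistake bounds, apprenticeship learning

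## 1. Introduction

Web services seldom come with a usable account of how data should pass from one call to the next. Walsh, Littman and Borgida [10] proposed learning such an account from demonstrations. Their agent might watch a user search for flights and book the cheapest, then attempt the task itself, and receive another demonstration whenever it goes wrong. Their Task Graph Learning Algorithm (TGLA) stores what it has learned in a graph of XML elements and relations between them.

The main theorem of [10] limits the number of times the teacher must intervene. Suppose the task calls a sequence $S$ of services and is representable by a task graph over a set $\mathcal M$ of relations. Let $N$ bound the number of nodes, $g$ the number of nodes in one document, and $d$ the nesting depth of lists. Then TGLA makes $O(N^2|\mathcal M|)$ mistakes on simple tasks, and $O(N^2|\mathcal M||S|dg)$ mistakes when nested lists, missing elements and selection are allowed [10, Propositions 1 and 2].

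The original proof follows the agent's graph toward the true one. It uses a lemma about the true graph, three cases for each edge, a separate count for list annotations, and an induction for convergence. It is then adapted to missing elements, where the graph gains edges as well as losing them, and adapted again to selection.

In this work, we follow a quantity that only grows. A new node, a new annotation and a deleted edge all record that something has happened for the first time: an element appeared, repeated or was missing, or a relation failed. The agent plans only with events that have a precedent in a correct trace, so it can err only when something unprecedented happens. This observation replaces all the steps above. Under the protocol of [10], restated in Definition 4, it gives $O(N^2|\mathcal M|)$ for simple tasks and $O(N^2|\mathcal M|dg)$ for full tasks. The principle of counting eliminations is classical [8] and is also used for edges in [10]. Our contribution is a formulation in which that count, applied once, proves the whole theorem.

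In the next section, we define the representation and the protocol. We then prove a bound for an arbitrary family of edges, count the edges in the simple and full settings, and discuss related work. We use no result from [10] or elsewhere, and we make no claim about computation time.

## 2. Terminology and Representation

### 2.1. Formal Problem Description

A *trace* consists of the input and output documents of each service in $S$, in order. We regard the document that starts an episode as the output of a dummy first service. A *node* is a position in this sequence of documents together with a path of tags, such as Res/Flight/Price in the output of a flight search. The paths determine the structural (part/whole) edges, so these need no separate treatment.

**Definition 1.** *A node* occurs *in a trace if some element sits at its path, and* repeats *if two sibling elements do. It is* missing *if it does not occur, or if some occurrence of its parent lacks it. A* candidate edge *refers to finitely many nodes and is either true or false in each trace.*

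For instance, the candidate min(Price, MinPrice) is true when the second node holds the least value of the first.

**Definition 2.** *A* task graph *$G$ consists of a finite set of nodes closed under taking parents, and a set of candidate edges on those nodes. A node may be marked as a list ($+$), as optional ($?$), or as both ($*$). The graph* forbids *the following* events:

- *occurs$(n)$, for each node $n$ outside $G$;*
- *repeats$(n)$, for each node $n$ of $G$ not marked as a list;*
- *missing$(n)$, for each node $n$ of $G$ not marked as optional;*
- *fails$(e)$, for each edge $e$ of $G$.*

Following [10, Section 4.2], a relation is neither tested nor enforced until its nodes have been seen. We build this convention into the next definition. Remark 1 shows that the theorem needs it.

**Definition 3.** *The* events of a trace *$\sigma$, written $\mathrm{Ev}(\sigma)$, are the node events that happen in $\sigma$, together with fails$(e)$ for each candidate $e$ that is false in $\sigma$ and whose nodes have each occurred in $\sigma$ or in a trace received earlier. The trace* fits *$G$ if $G$ forbids none of its events.*

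### 2.2. Learning a Task Graph

We assume that the task is *representable*: there is a task graph $G^*$, unknown to the agent, whose fitting traces are the correct ones. The protocol below is that of [10, Definition 13], with correct inputs defined as in [10, Section 5].

**Definition 4.** *The agent first receives a trace $\tau_0$ that fits $G^*$. In each episode it receives a starting document, supplies an input to each service in turn, and predicts structure, relations and, where it can, values. It errs if it*

*(a) supplies an input after which the run cannot be completed to a trace that fits $G^*$,*

*(b) makes a prediction that the episode refutes, or*

*(c) omits an edge of $G^*$ whose nodes have all occurred in traces received earlier.*

*At the first error of an episode, the teacher supplies a trace $\tau$ that fits $G^*$ and continues the run as it stood before the faulty move. In case (b), $\tau$ exhibits the refutation. Each such intervention is one* mistake.

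The episodes may be chosen adversarially. We write $|G_I|$ and $|G_O|$ for the largest numbers of nodes of $G^*$ in an input and in an output document, and set
$$N=(|G_I|+|G_O|)\,|S|,\qquad g=\max(|G_I|,|G_O|).$$
Thus $G^*$ has at most $N$ nodes.

## 3. Task Learning by Recording Events

### 3.1. The Learning Algorithm

Let $X$ be the set of events of the traces received so far. We call these events *recorded*. They determine a task graph $G(X)$:

- Its nodes are those $n$ for which occurs$(n)$ is recorded.
- A node $n$ is a list if repeats$(n)$ is recorded, and optional if missing$(n)$ is recorded.
- Its edges are the candidates on these nodes whose failure is not recorded.

**Algorithm 1** (TGLA, in terms of events)

1. Set $X\leftarrow \mathrm{Ev}(\tau_0)$.
2. In each episode, announce the graph $G=G(X)$. At each move, call a trace *expected* if it continues the run so far and fits $G$.
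   - If expected traces exist, take the next input from any one of them, and predict only what holds in all of them.
   - Otherwise, act arbitrarily.
3. On receiving a trace $\tau$, set $X\leftarrow X\cup \mathrm{Ev}(\tau)$.

The set $X$ is a device for the analysis, and the agent need only store $G(X)$. Recording fails$(e)$ deletes $e$. Recording repeats$(n)$ or missing$(n)$ annotates $n$. A node first seen after $\tau_0$ was missing from $\tau_0$, so it enters as optional, along with its candidate edges that the current trace does not refute. These are the updates of [10, Algorithm 1 and Section 4.2].

### 3.2. Counting Mistakes

**Proposition 1.** *Under the protocol of Definition 4, every mistake of TGLA records a new event. If there are $K$ candidate edges on the nodes of $G^*$, then TGLA makes at most $2N+K$ mistakes.*

*Proof.* Let $G=G(X)$ be the graph used in some episode. If a trace fits $G$, then all its events are recorded. Indeed, each of them either concerns nodes of $G$, where "not forbidden" means "recorded", or is missing$(n)$ for some $n$ outside $G$, which was recorded at $\tau_0$. Every recorded event came from the teacher, so $G^*$ forbids none of them. Hence
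$$\text{every trace that fits } G \text{ also fits } G^*. \tag{1}$$
For the same reason, no edge of $G^*$ has a recorded failure, so error (c) never happens.

Suppose that the trace $\tau$ supplied after a mistake fits $G$. Then $\tau$ was expected at the faulty move, so it refutes no prediction. Moreover, since an expected trace existed, the agent took its input from one, and that trace fits $G^*$ by (1). This rules out both (a) and (b), a contradiction. So $\tau$ has an event that $G$ forbids. As $G$ forbids no recorded event, this event is new.

Only nodes of $G^*$ ever occur in the teacher's traces, and $\tau_0$ already records occurs$(n)$ or missing$(n)$ for every $n$. What remains to be recorded is at most two events for each node of $G^*$ and one for each of the $K$ candidates. $\square$

In a *simple* task, the candidates are the statements $m(u,v)$ for nodes $u,v$ and $m\in\mathcal M$. Thus $K\le N^2|\mathcal M|$, and we obtain [10, Proposition 1].

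**Proposition 2.** *On a representable simple task, under the protocol of Definition 4, TGLA makes at most $2N+N^2|\mathcal M|$ mistakes.*

## 4. Full Task Learning

Proposition 1 never looks inside a candidate edge, and it already allows nodes to appear late. For the full setting, it remains only to count candidates.

### 4.1. Nested Lists and Missing Elements

With nested lists, each $m\in\mathcal M$ has up to three versions: plain, *list*-$m$ and *sublist*-$m$ [10, Section 4.1]. These give at most $3N^2|\mathcal M|$ candidates. Missing elements add no candidates. They are, however, the reason for the convention in Definition 3.

**Remark 1.** *No finite bound holds for TGLA if the teacher also enforces edges at unseen nodes.*

*Proof.* Let the starting document have an optional list Stop, and let the only edge of $G^*$ require an input Num to be the number of stops. Suppose the teacher always shows the same trace, in which Stop is absent and Num is the only node with value 0. The agent never learns that Stop exists, and its graph allows Num $=1$. It may supply this input and be faulted in every episode, without its graph ever changing. $\square$

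### 4.2. Selection Relations

Two further kinds of candidate describe the choice of one entry from a list, such as the cheapest flight [10, Section 4.3].

- *Selection*$[a,m',p](u,v)$. Here $u$ and $p$ lie at or below $a$, and $m'\in\mathcal M\cup\{\top\}$. The values at $v$ must come from occurrences of $u$ that all lie in the same occurrence of $a$. Unless $m'=\top$, they must also share that occurrence of $a$ with an occurrence of $p$ whose value is the $m'$ (for example, the minimum) of all values at $p$.
- *SameSelection*$[a](u,v)$. Here $u$ and $v$ belong to one document, and their values must have been selected from the same occurrence of $a$.

Let $d\ge1$ bound the number of list nodes on a path from a root to a leaf of $G^*$. The following result implies [10, Proposition 2], whose bound has an additional factor $|S|$.

**Proposition 3.** *On a representable task with nested lists, missing elements and selection relations, under the protocol of Definition 4, TGLA makes at most*
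$$2N+N^2\Big(3|\mathcal M|+g+(d+1)(|\mathcal M|+1)g\Big)=O\big(N^2|\mathcal M|\,d\,g\big)$$
*mistakes.*

*Proof.* We apply Proposition 1, noting that failures that are always recorded together need only be counted once. There are at most $3N^2|\mathcal M|$ ordinary candidates and $N^2g$ SameSelection candidates.

For Selection, replace $a$ by the nearest list node of $G^*$ at or above it, or by the root if there is none. In a teacher's trace, each occurrence of the replacement contains at most one occurrence of $a$, so the candidate's truth value is unchanged. Both nodes occur whenever $u$ does, so the two failures are recorded together. This leaves $N^2$ choices of $(u,v)$, and then $d+1$ choices of $a$, $|\mathcal M|+1$ of $m'$ and $g$ of $p$. $\square$

**Remark 2.** In [10], the agent also skips some candidates. It skips a Selection edge if a known list separates $a$ from $p$, and a SameSelection edge if it lacks supporting Selection edges. Neither rule excludes a well-formed edge of $G^*$ once the nodes it depends on have been seen. For SameSelection, these include the nodes of its supporting edges. Skipping therefore preserves (1), since the only additional failures it permits are ones that do not count against $G^*$. Each mistake still removes a prohibition for good, so the same bound holds.

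## 5. Related Work

The closest work is [10], from which we take the representation, the protocol and the algorithm. It builds on earlier analyses of learning action schemas with a teacher [9] and of apprenticeship learning [11], and it uses Littlestone's mistake-bound model [5]. Its proof checks the choice of inputs for the true graph and argues that the agent converges to that graph. Statement (1) applies to every graph the agent holds, so we need no convergence argument.

The count in Proposition 1 is the one behind Valiant's elimination algorithm for conjunctions [8] and the closure algorithm for intersection-closed classes [3,6]. Dmitriev et al. [2] give a recent mistake analysis of the latter. TGLA differs from the closure algorithm in that edges at a late node are never checked against earlier traces. Definition 3 absorbs this difference. Introducing features only when they are first seen is familiar from Blum's infinite attribute model [1].

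Our treatment of inputs rests on the fact that a plan made in a conservative model is valid in the true one. Stern and Juba [7] use the same idea to learn safe action models. Joshi et al. [4] study learning from demonstrations when many answers are correct, with guarantees logarithmic in the size of the class. Their learner maintains weights over the whole class, whereas the theorem considered here concerns TGLA itself.

## 6. Conclusions

This paper proved the mistake bounds of [10] for representable tasks, in the original protocol, by viewing the learned graph as a record of events. Every mistake extends the record, and the number of possible events is polynomial in the size of the task. The argument does not depend on what the edges mean, so a new kind of relation requires only a new count of candidates. We have not addressed stochastic or changing services, where a correct trace may violate a relation that the agent ought to keep.
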